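# The Exact Price of Linear Time: Sharp Thresholds for Structured Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured kernel interpolation (SKI) approximates a Gaussian process (GP) by cubic interpolation from $m$ grid points. Existing theory asks for $m\asymp n^{d/3}$, which places the limit of linear time at dimension three. We determine, with matching lower bounds, how many grid points SKI needs to reach the same statistical conclusions as the exact GP under random inputs. For prediction, the threshold is $n^{d/6}$ with the RBF kernel. With Matérn smoothness $\nu<3$ it is $n^{d/(2\nu+d)}$, which is sublinear in every dimension. Hyperparameter estimation with the RBF kernel needs fewer points than prediction, and the number depends on the orientation of the grid. On a cube with an aligned grid the threshold is $n^{d/8}$, and below it the estimated signal variance runs to its upper limit. For $d\ge6$, a randomly rotated and scaled grid lowers the threshold to $n^{d/12}$, and no orientation does better. Finally, for smooth kernels we remove the dimension barrier. Jittering the inputs and assigning each to one of $n^\epsilon$ grid points recovers the joint posterior of the function and the hyperparameters in total variation.

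## 1 Introduction

Gaussian processes supply predictions with error bars, together with a marginal likelihood for learning hyperparameters (Rasmussen and Williams, 2006). Computed directly, both cost $O(n^3)$ for $n$ observations.

SKI (Wilson and Nickisch, 2015) interpolates the kernel from a regular grid of $m$ inducing points. A product with the resulting Gram matrix costs $O(n+m\log m)$. Moreno, Xiao and Mei (2025) showed that $m\asymp n^{d/3}$ keeps the spectral error of that matrix bounded, and they propagated this error to inference. Their bound on the score vanishes only when $m\gg n^{5d/6}$. Their bound on the posterior mean at one point has order $n^2m^{-3/d}$, and their covariance bound does not decrease with $m$ when $d\ge3$.

The question behind that analysis therefore remains. How fine must the grid be for the effect of SKI to be negligible relative to the statistical uncertainty? Table 1 gives the answers.

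| Task | Setting | Threshold for $m$ | Achievable with $m\log m=O(n)$ |
|---|---|---|---|
| Prediction | Matérn, $\nu<3$ | $n^{d/(2\nu+d)}$ | every $d$ |
| Prediction | Matérn, $\nu>3$ | $n^{d\nu/(6\nu+3d)}$ | iff $(d-6)(\nu-3)<18$ |
| Prediction | RBF | $n^{d/6}$ | iff $d\le6$ |
| Hyperparameters | RBF, cube, aligned grid | $n^{d/8}$ | $d\le7$, not $d\ge9$ |
| Hyperparameters | RBF, random grid | $n^{d/12}$ for $d\ge6$ | iff $d\le11$ |
| Joint posterior | RBF, jittered binning | $n^\epsilon$ suffices | every $d$ |

*Table 1. The first five rows concern cubic SKI and have matching lower bounds, up to constants for Matérn kernels and up to $n^{o(1)}$ for the RBF kernel.*

We make three contributions.

1. **Hyperparameter estimation.** The SKI likelihood can be far more accurate than the interpolation from which it is built. The leading interpolation error oscillates and averages out, at a rate set by the Fourier decay of the input density. We find the resulting thresholds and show how estimation fails below them.
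2. **Posterior inference.** The errors in the predictive mean and standard deviation are at most a constant times the interpolation error of the prior. The constant is independent of $n$ and of the input distribution.
3. **Every dimension.** For smooth kernels, one randomized weight per observation gives the exact posterior asymptotically. Cubic SKI uses $4^d$ weights.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 studies the quantities that control the error, Section 5 states the thresholds, and Section 6 discusses limitations.

## 2 Related Work

Three lines of work are relevant. The first analyzes approximate GPs. The closest paper is Moreno, Xiao and Mei (2025). Their upper bounds hold for arbitrary inputs and labels, whereas we use a statistical model for the data. Burt et al. (2020) treat variational inducing point methods. Van der Vaart and van Zanten (2008) show that an approximate prior preserves contraction rates when its mean squared error is of order $1/n$, and Sanz-Alonso and Yang (2022) apply this criterion to finite elements. Kim et al. (2025) obtain contraction rates for linear grid interpolation with a prior on the resolution. We ask for the posteriors themselves to merge, and we prove necessary conditions. Wasserstein bounds for approximate posteriors appear in Huggins et al. (2019), Sprungk (2020) and Wilson et al. (2021), with constants that depend on the data.

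The second line develops SKI and related grid methods. Kapoor et al. (2021) use $d+1$ weights per point on the permutohedral lattice, and Yadav et al. (2022) use sparse grids. Yadav et al. (2021) and Greengard et al. (2022) compress the data into grid statistics in one pass. Section 5.3 does the same.

The third line supplies techniques. Splitting interpolation error into a convolution and an aliasing part is classical (Blu and Unser, 1999), as is recovering hidden accuracy by filtering (Bramble and Schatz, 1977). Averaging Fourier decay over rotations or dilations is familiar from lattice point problems and numerical integration (Brandolini et al., 2003; Krieg and Novak, 2017). Our binning scheme combines dithered quantization (Gray and Stockham, 1993) with spline quasi-interpolation (Schoenberg, 1946). Hall and Wand (1996) analyze binning for density estimation.

## 3 Gaussian Processes, SKI and Statistical Exactness

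The dimension $d$ is fixed and $n,m\to\infty$. Constants $c,C>0$ may change from line to line.

### 3.1 Gaussian Processes

**Assumption 3.1 (Inputs).** The inputs $x_1,\dots,x_n$ are i.i.d. on a bounded open convex set $\Omega\subset\mathbb R^d$. Their density $\rho$ is bounded above and away from zero on $\Omega$.

This holds throughout, except in Proposition 4.5. Fix an open ball $\mathcal B\supset\overline\Omega$. Write $\langle f,g\rangle_X=\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_X$, and treat data vectors as functions on the inputs.

The prior is a centered GP with kernel $k_\theta(x,x')=\int e^{i\xi\cdot(x-x')}S_\theta(\xi)\,d\xi$. Its reproducing kernel Hilbert space is $\mathcal H_\theta$, with norm $\|\cdot\|_\theta$. Put $\vartheta=(\theta,\sigma^2)$ and $\mathcal Q(g)=\|y-g\|_X^2$. The log-likelihood and posterior are

$$\mathcal L(\vartheta)=-\tfrac n2\log(2\pi\sigma^2)+\log\mathbb E_\theta\, e^{-\mathcal Q(f)/2\sigma^2},\qquad \Pi_\vartheta(df)\propto e^{-\mathcal Q(f)/2\sigma^2}\,\mathbb P_\theta(df).\tag{1}$$

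The posterior mean and variance of $f(x)$ are $\mu(x)$ and $v(x)$. The variance excludes observation noise.

A Matérn kernel has $S(\xi)\asymp(1+|\xi|)^{-2\nu-d}$. The RBF kernel is $a\exp(-\sum_l(x^{(l)}-x'^{(l)})^2/2\ell_l^2)$, with $\theta=(a,\ell)$.

### 3.2 Structured Kernel Interpolation

The grid is $h\mathbf R\mathbb Z^d$ for an orthogonal matrix $\mathbf R$, restricted to a box around $\Omega$. Thus $m\asymp h^{-d}$. The grid covariance $\mathbf K_U$ is multilevel Toeplitz for every $\mathbf R$. In interpolation formulas, coordinates and derivatives refer to the grid axes.

The cubic kernel $u$ of Keys (1981) is even. It equals $\frac32s^3-\frac52s^2+1$ on $[0,1]$, equals $-\frac12s^3+\frac52s^2-4s+2$ on $[1,2]$, and vanishes beyond $2$. Define

$$I_hg(x)=\sum_{z\in\mathbb Z^d}g(hz)\prod_lu(x^{(l)}/h-z^{(l)}),$$

and let $\mathcal V_h$ be the range of $I_h$.

SKI replaces the prior process $f$ by $I_hf$. Equivalently, it uses the loss $\tilde{\mathcal Q}(g)=\|y-I_hg\|_X^2$ in (1), which defines $\tilde{\mathcal L}$ and $\tilde\Pi_\vartheta$. Its predictive mean $\tilde\mu(x)$ and variance $\tilde v(x)$ are those of $I_hf(x)$ under $\tilde\Pi_\vartheta$.

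### 3.3 Statistical Exactness

For hyperparameter estimation we use a fixed regression function. Call a function $\varphi$ *resolved* if there are $\varphi^\theta\in\mathcal H_\theta$, depending on $n$, such that

$$\sup_\theta\|\varphi^\theta\|_\theta\le n^{o(1)},\qquad\sup_\theta\|\varphi^\theta-\varphi\|_{H^j(\mathcal B)}=O(n^{-A})\quad\text{for all }j,A.$$

**Assumption 3.2 (Smooth model).**

- The parameter $\vartheta$ ranges over a compact box on which $\sigma^2>0$ and $k_\theta$ is continuous in $\theta$. For every $j$, $\sup_\theta\int(1+|\xi|)^jS_\theta<\infty$.
- We observe $y_i=f_0(x_i)+\varepsilon_i$ with independent $N(0,\sigma_0^2)$ noise, where $\sigma_0^2$ is interior to its range. The function $f_0$ is smooth, and it and its partial derivatives are resolved.
- The grid size satisfies $n^c\le m\le n^C$.

**Lemma 3.3.** For RBF kernels with $\theta$ in a compact box of $(0,\infty)^{d+1}$, every real entire function with $|\varphi(z)|\le Ce^{C|z|^2}$ is resolved. This class is closed under differentiation. It contains all polynomials and almost every sample path of any RBF process.

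*Proof.* See Appendix A.

**Definition 3.4.** Under Assumption 3.2, an approximate log-likelihood is *estimation-exact* if both of the following hold.

- Its maximizers $\hat\vartheta$ satisfy $\mathcal L(\hat\vartheta)\ge\max\mathcal L-o_P(1)$.
- Under a uniform prior on $\vartheta$, the total variation (TV) distance between its posterior for $\vartheta$ and the exact one is $o_P(1)$.

**Definition 3.5.** Let the data come from the GP model with known $\vartheta$, and let $x_*\sim\rho$ be independent. SKI is *prediction-exact* if the TV distance between $N(\mu(x_*),v(x_*))$ and $N(\tilde\mu(x_*),\tilde v(x_*))$ is $o_P(1)$.

Under Assumption 3.2, stochastic bounds are uniform over $\vartheta$ and over all functions appearing in them. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for each $\epsilon>0$ the uniform bound $|Y|\le n^\epsilon Z$ holds with probability tending to one.

## 4 Important Quantities

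### 4.1 The Interpolation Error

The first lemma separates the oscillating part of the error from its mean. Define the 1-periodic functions

$$p_r(t)=\frac1{r!}\sum_zu(t-z)(z-t)^r,\qquad \psi_r=p_r-\int_0^1p_r,$$

and put $p_\gamma(t)=\prod_lp_{\gamma_l}(t^{(l)})$ for a multi-index $\gamma$.

**Lemma 4.1.** For $x\in\Omega$ and $J\ge3$,

$$I_hg(x)=g(x)+\sum_{3\le|\gamma|<J}h^{|\gamma|}p_\gamma(x/h)\,\partial^\gamma g(x)+O(h^J\|g\|_{C^J(\mathcal B)}).\tag{2}$$

Let $f_1=\frac1{80}\sum_l\partial_l^4f_0$. Then $I_h(f_0+h^4f_1)-f_0=e_0+O(h^6)$, where

$$e_0(x)=\sum_{r=3}^5h^r\sum_l\psi_r(x^{(l)}/h)\,\partial_l^rf_0(x).$$

*Proof.* See Appendix B.1.

The next lemma shows that no choice of grid values removes the oscillation. Fix an axis $l$ with unit vector $\mathbf e$. Call $x$ *admissible* if it is at distance at least $3h$ from $\Omega^c$ and the fractional part $t$ of $x^{(l)}/h$ lies in $[0.1,0.4]$. For such $x$, set

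$$\Lambda_xg=\sum_{z=-1}^2\Big[u(t+\tfrac12-z)\,g(x+hz\mathbf e)-u(t-z)\,g(x+h(z+\tfrac12)\mathbf e)\Big].$$

**Lemma 4.2.** For smooth $g$ we have $|\Lambda_xg|\ge ch^3|\partial_l^3g(x)|-Ch^4\sup_\Omega|\partial_l^4g|$. For any measurable $g$, if $|\Lambda_xg|\ge8\eta$ on a set $A$ of admissible points, then

$$\operatorname{vol}\{x\in\Omega:|g(x)-w(x)|\ge\eta\}\ge\operatorname{vol}(A)/8\quad\text{for every }w\in\mathcal V_h.$$

*Proof.* See Appendix B.2.

### 4.2 The Aliasing Exponent

The oscillation affects training only to the extent that it correlates with the input density.

**Definition 4.3.** The density and grid have *aliasing exponent* $\beta\in[0,3]$ if, for $r=3,4,5$ and every axis $l$,

$$\sup_{\|F\|_{H^{d+3}(\Omega)}\le1}\Big|\int\psi_r(x^{(l)}/h)F(x)\rho(x)\,dx\Big|=O_P(h^\beta).$$

A *random grid* has Haar distributed $\mathbf R$ and $1/h$ uniform on $[1/h_0,2/h_0]$. These are drawn independently of each other and of the data.

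**Lemma 4.4.** The following exponents are valid.

- For any grid, $\beta\in[0,3]$ is valid if $|\hat\rho(\xi)|\le C(1+|\xi|)^{-\beta}$. This gives $0$ always, $1$ for the uniform density on a box, and $\min\{3,(d+1)/2\}$ for the uniform density on a ball.
- For a random grid, $\min\{3,d/2\}$ is valid for every density in Assumption 3.1.

*Proof.* See Appendix B.3.

### 4.3 Two Comparison Principles

The first principle holds for any kernel and any input distribution. Its proof treats the test point as a left-out training point.

**Proposition 4.5.** Let $(f,\tilde f)$ be jointly Gaussian centered processes with pointwise variances at most $M$. Let $x_*,x_1,\dots,x_n$ be i.i.d. from any distribution, independently of the processes. Generate the data from $f$ with noise variance $\sigma^2$, and let $(\mu,v)$ and $(\tilde\mu,\tilde v)$ be the predictive moments at $x_*$ under the two priors. For every $n$,

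$$\mathbb E\big[(\mu-\tilde\mu)^2+(\sqrt v-\sqrt{\tilde v})^2\big]\le16(1+M/\sigma^2)^4\;\mathbb E\big[(f(x_*)-\tilde f(x_*))^2\big].$$

*Proof.* See Appendix B.4.

The second principle says that a loss only needs to be accurate near $f_0$. It also permits a large additive constant and a small shift of the function. Define

$$N_j(g)^2=n\|g\|_{H^j(\Omega)}^2+\|g\|_{H^j(\mathcal B)}^2.$$

**Proposition 4.6.** Under Assumption 3.2, let a loss $\hat{\mathcal Q}$ define $\hat{\mathcal L}$ and $\hat\Pi_\vartheta$ through (1). Suppose there are $\kappa>0$, an integer $j$, shifts $s_\theta\in\mathcal H_\theta$ and a random number $c_n$ not depending on $\vartheta$ with the following property. With probability tending to one, $\|s_\theta\|_\theta\le n^{-\kappa}$, $|c_n|\le n^{1/2-\kappa}$ and

$$|\hat{\mathcal Q}(g+s_\theta)-\mathcal Q(g)-c_n|\le n^{-\kappa}\big(1+N_j(g-f_0)^2\big)\tag{3}$$

for all smooth $g$ and all $\theta$. Then:

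1. $\hat{\mathcal L}(\vartheta)-\mathcal L(\vartheta)+c_n/2\sigma^2\prec n^{-\kappa}$.
2. The law of $f-s_\theta$ under $\hat\Pi_\vartheta$ is within $O_\prec(n^{-\kappa})$ of $\Pi_\vartheta$ in TV.
3. $\hat{\mathcal L}$ is estimation-exact.

*Proof.* See Appendix B.5.

## 5 Gaussian Process Applications

### 5.1 Kernel Hyperparameter Estimation

The sufficient grid size depends on the aliasing exponent. Above it, the SKI likelihood has asymptotically the correct shape over the whole range of kernel parameters.

**Theorem 5.1.** Let Assumption 3.2 hold with aliasing exponent $\beta$. If $m\ge n^{d/(6+2\beta)+\epsilon}$ for some $\epsilon>0$, then SKI is estimation-exact. Moreover, there is $c_n=o_P(\sqrt n)$ such that

$$\sup_\vartheta|\tilde{\mathcal L}(\vartheta)-\mathcal L(\vartheta)+c_n/2\sigma^2|=o_P(1).$$

In particular, $m\ge n^{d/\min\{d+6,12\}+\epsilon}$ suffices for a random grid.

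*Proof.* See Appendix C.1.

The exponent $d/12$ cannot be improved. Below it, SKI reads its own interpolation error as noise.

**Theorem 5.2.** Let Assumption 3.2 hold, with $f_0$ not a polynomial on $\Omega$, and let $m=o(n^{d/12})$. For any grid orientation, with probability tending to one, the SKI estimate of $\sigma^2$ exceeds the exact estimate by at least $ch^6\gg n^{-1/2}$. The TV distance between the two hyperparameter posteriors tends to one in probability.

*Proof.* See Appendix C.2.

An aligned grid fails earlier. Flat faces of the domain turn the oscillation into a spurious boundary signal, which the model fits by inflating its signal variance.

**Theorem 5.3.** Let Assumption 3.2 hold for the RBF family, with $a\in[a_-,a_+]$ and $0<a_-<a_+$. Let $\rho$ be uniform on $(0,1)^d$, with $\mathbf R=\mathbf I$ and $1/h$ an integer. Suppose the third normal derivative of $f_0$ is not identically zero on the boundary. If $m\le n^{d/8-\epsilon}$, then with probability tending to one,

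$$a\,\partial_a\tilde{\mathcal L}(\vartheta)\ge\tfrac14\sqrt n\,h^4\to\infty\quad\text{for every }\vartheta,$$

whereas $a\,\partial_a\mathcal L\prec1$. Hence the SKI estimate of $a$ is $a_+$, and the TV distance between the hyperparameter posteriors tends to one in probability.

*Proof.* See Appendix C.3.

Almost every RBF sample path meets the conditions on $f_0$ in both theorems, because each of its derivatives at a fixed point is almost surely nonzero.

### 5.2 Posterior Inference

SKI is prediction-exact when the interpolation error of the prior falls below the posterior standard deviation. Beyond $\nu=3$, extra smoothness shrinks that deviation without improving the interpolation order. Smoother kernels then need finer grids.

**Theorem 5.4.** For a Matérn kernel, set

$$m_*=\begin{cases}n^{d/(2\nu+d)},&\nu<3,\\ n^{d/(6+d)}(\log n)^{d/6},&\nu=3,\\ n^{d\nu/(6\nu+3d)},&\nu>3.\end{cases}$$

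SKI is prediction-exact if $m/m_*\to\infty$, and it is not if $m/m_*\to0$.

For the RBF kernel, SKI is prediction-exact if $m\gg(n/(\log n)^{d/2})^{d/6}$, and it is not if $m\le n^{d/6-\epsilon}$.

Both negative statements hold for every Gaussian prediction whose mean function lies in $\mathcal V_h$, however it is fitted.

*Proof.* See Appendix C.4.

For smooth kernels, the gap between the prediction and estimation thresholds comes from the final interpolation to the test point. Let $P_xg$ be the tensor-product quintic Lagrange interpolant of $g$ on the $6^d$ nodes surrounding $x$. Define the filtered prediction

$$\mathcal F_hg(x)=\Big[\Big(1-\frac{h^4}{80}\sum_l\partial_l^4\Big)P_xg\Big](x).$$

**Corollary 5.5.** Under the conditions of Theorem 5.1, fix $\vartheta$ and $x\in\Omega$. The law of $\mathcal F_hf(x)$ under $\tilde\Pi_\vartheta$ is within $o_P(1)$ of $N(\mu(x),v(x))$ in TV.

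*Proof.* See Appendix C.5.

### 5.3 Achieving Exactness in Linear Time in Every Dimension

The barrier at $d=12$ arises because SKI interpolates first and squares afterwards. The squared oscillation has a positive mean. We therefore interpolate the squared loss itself, using randomized weights.

Fix $L\ge2$, and let $\mathsf B_L$ be the density of a sum of $L$ independent uniforms on $[-\frac12,\frac12]$. Choose weights $\lambda_z$ on $L$ consecutive integers so that

$$\sum_z\lambda_z(\mathsf B_L*P)(z)=P(0)\quad\text{for all polynomials }P\text{ of degree below }L.\tag{4}$$

They exist by Lagrange interpolation, since convolution with $\mathsf B_L$ is a bijection on these polynomials. For $L=4$, the weights $(-\frac16,\frac43,-\frac16)$ at $(-1,0,1)$ work. Extend $\lambda$ to $\mathbb Z^d$ as a tensor product.

*Jittered binning* has three steps.

1. Set $z_i=h\operatorname{round}(x_i/h+V_i)$, where the coordinates of all the $V_i$ are independent with density $\mathsf B_{L-1}$.
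2. At each node, record the number of observations sent there and the sum of their labels.
3. Convolve both arrays with $\lambda$. Store the filtered counts in a diagonal matrix $\mathbf G$ and the filtered sums in a vector $\mathbf b$.

Writing $g_U$ for the grid values of $g$, use in (1) the loss

$$\hat{\mathcal Q}(g)=\|y\|^2-2\mathbf b^\top g_U+g_U^\top\mathbf Gg_U.$$

With $\mathbf H=\sigma^2\mathbf I+\mathbf G\mathbf K_U$, Gaussian integration gives

$$\hat{\mathcal L}=-\tfrac n2\log(2\pi\sigma^2)-\tfrac12\log\det(\mathbf H/\sigma^2)-\frac{\|y\|^2-\mathbf b^\top\mathbf K_U\mathbf H^{-1}\mathbf b}{2\sigma^2}.$$

The posterior has mean $k(\cdot,U)\mathbf H^{-1}\mathbf b$ and covariance $k-k(\cdot,U)\mathbf H^{-1}\mathbf G\,k(U,\cdot)$. Entries of $\mathbf G$ can be negative, so the existence of this posterior is part of the theorem.

**Theorem 5.6.** Let Assumption 3.2 hold and $m\ge n^{d/(2L)+\epsilon}$. With probability tending to one, jittered binning defines a proper posterior for all $\vartheta$. It is estimation-exact, and its joint posterior for $(\vartheta,f)$ is within $o_P(1)$ of the exact joint posterior in TV.

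*Proof.* See Appendix C.6.

Any positive power of $n$ thus suffices for $m$ when $L$ is large enough. For example, take $L=2d+1$ and $m\asymp n^{1/4}$. The pass over the data costs $O(d^2n)$ operations, with an absolute constant. Each subsequent likelihood evaluation costs $O(m^3)=o(n)$, including the solve and the determinant.

## 6 Discussion

Spectral accuracy of the Gram matrix is a much stronger requirement than statistical agreement with the exact GP. For Matérn smoothness $1/2$, $3/2$ and $5/2$, cubic SKI is prediction-exact at linear cost in every dimension. For the RBF kernel, the largest such dimension is six for ordinary predictions. With a random grid it is eleven for hyperparameters, and jittered binning has no limit.

The results are asymptotic in $n$ at fixed $d$, and their constants may grow exponentially with $d$ or faster. For cubic SKI we measure cost per matrix-vector product, as Moreno, Xiao and Mei do. Only Section 5.3 accounts for the full computation. The hyperparameter theorems require smooth kernels and Gaussian noise, so the Matérn estimation thresholds remain open. We also leave open the borderline case $d=8$ on the aligned cube.

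## 7 Broader Impact

A coarse grid can inflate fitted noise and signal variances, and these artifacts can be mistaken for properties of the data. The thresholds above indicate when to check a fit on a finer or rotated grid. They do not certify accuracy at a given finite sample size.

## A Auxiliary Technical Results

We use standard Sobolev facts on bounded convex domains. For $j\ge d$, $H^j$ is an algebra and embeds in $C^{j-d}$. Functions extend boundedly to $H^j(\mathbb R^d)$. For $j\le J$, we have $\|g\|_{H^j}\le C\|g\|_{L^2}^{1-j/J}\|g\|_{H^J}^{j/J}$. When the grid is random, sampling bounds are applied conditionally on it.

**Lemma A.1.** If $(x_i,\zeta_i)$ are i.i.d. with $\mathbb E\zeta_i^2\le C$, then uniformly in $F$,

$$\Big|\sum_i\zeta_iF(x_i)-n\,\mathbb E[\zeta_1F(x_1)]\Big|\le O_P(\sqrt n)\,\|F\|_{H^d(\Omega)}.$$

*Proof.* The functionals $F\mapsto\zeta_iF(x_i)$ are i.i.d. in the Hilbert space $H^d(\Omega)^*$ and have bounded second moment. Their centered sum has second moment $O(n)$. ∎

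**Lemma A.2.** For each $j$ and $\epsilon>0$ there is $J$ such that, with probability tending to one, all $g\in H^J(\mathcal B)$ satisfy

$$N_j(g)\le n^\epsilon\Big(\min\{\|g\|_X,\sqrt n\|g\|_{L^2(\Omega)}\}+\|g\|_{H^J(\mathcal B)}\Big).$$

*Proof.* Assume $j\ge d$, and put $D=\sqrt n\|g\|_{L^2(\Omega)}+\|g\|_{H^J(\mathcal B)}$. Interpolation gives $N_j(g)\le Cn^{j/2J}D$. Lemma A.1 with $F=g^2$ then gives

$$cn\|g\|_{L^2(\Omega)}^2\le\|g\|_X^2+O_P(n^{-1/2+j/J})D^2.$$

For $J>2j$ the last term can be absorbed, so $D\le C(\|g\|_X+\|g\|_{H^J(\mathcal B)})$. Take $J$ large. ∎

For the next two lemmas, let Assumption 3.2 hold. Let $\mathbf K$ and $\tilde{\mathbf K}$ be the exact and SKI Gram matrices. Put $d_{\rm eff}=\operatorname{tr}\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-1}$, and define $\tilde d_{\rm eff}$ likewise.

**Lemma A.3.** For every $J$, we have $\mathbb E_\theta\|f\|^2_{H^J(\mathcal B)}\le C_J$ and $\|g\|_{H^J(\mathcal B)}\le C_J\|g\|_\theta$. For every $\epsilon>0$ there are $J$ and, for large $n$, a deterministic linear map $\pi$ of rank at most $n^\epsilon$ with

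$$\sup_{\mathcal B}|g-\pi g|\le n^{-2}\|g\|_{H^J(\mathcal B)}.$$

Consequently $d_{\rm eff},\tilde d_{\rm eff}\prec1$.

*Proof.* The first two bounds follow from the spectral moments. For $\pi$, use piecewise Taylor polynomials of a large fixed degree on cubes of side $n^{-\epsilon/2d}$.

Let $\mathbf P$ project onto the evaluation vectors of the range of $\pi$. Then

$$d_{\rm eff}\le\operatorname{rank}\mathbf P+\sigma^{-2}\operatorname{tr}(\mathbf I-\mathbf P)\mathbf K\le n^\epsilon+\sigma^{-2}\mathbb E_\theta\|f-\pi f\|_X^2\le n^\epsilon+1.$$

For $\tilde d_{\rm eff}$, use $I_h\pi$ and the boundedness of $I_h$ in the supremum norm. ∎

**Lemma A.4.** For every $j$,

$$\|\mu\|_\theta\prec1,\qquad\|y-\mu\|_X^2-\|\varepsilon\|^2\prec1,\qquad\mathbb E_{\Pi_\vartheta}N_j(f-f_0)^2\prec1.$$

*Proof.* The mean $\mu$ minimizes $\mathcal Q(g)+\sigma^2\|g\|_\theta^2$. Comparing it with $f_0^\theta$ gives, for $\delta=\mu-f_0$,

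$$\|\delta\|_X^2+\sigma^2\|\mu\|_\theta^2\le2\langle\varepsilon,\delta\rangle_X+O_\prec(1).$$

By Lemmas A.1–A.3, $\langle\varepsilon,\delta\rangle_X\prec N_d(\delta)\prec\|\delta\|_X+\|\mu\|_\theta+1$. Thus $\|\delta\|_X+\|\mu\|_\theta\prec1$, and the first two claims follow.

Under the posterior, $\mathbb E\|f-\mu\|_X^2=\sigma^2d_{\rm eff}$. Conditioning reduces variances, so also $\mathbb E\|f-\mu\|^2_{H^J(\mathcal B)}\le C_J$. Lemma A.2 now gives the last claim. ∎

Let $\tilde g$ minimize $\tilde{\mathcal Q}(g)+\sigma^2\|g\|_\theta^2$, so that $\tilde\mu=I_h\tilde g$. Differentiating the Gaussian log-likelihood gives

$$\partial_{\sigma^2}\tilde{\mathcal L}=\frac{\|y-I_h\tilde g\|_X^2-\sigma^2(n-\tilde d_{\rm eff})}{2\sigma^4},\qquad a\,\partial_a\tilde{\mathcal L}=\frac{\|\tilde g\|_\theta^2-\tilde d_{\rm eff}}2,\tag{5}$$

where $a$ is a multiplicative kernel amplitude. The same identities hold for $\mathcal L$, with $\mu$ in place of both $I_h\tilde g$ and $\tilde g$, and $d_{\rm eff}$ in place of $\tilde d_{\rm eff}$.

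**Proof of Lemma 3.3.** The functions

$$\phi_\gamma(x)=\sqrt a\,e^{-|x/\ell|^2/2}(x/\ell)^\gamma/\sqrt{\gamma!}$$

form an orthonormal basis of $\mathcal H_\theta$ (Steinwart et al., 2006). They satisfy $\|\phi_\gamma\|_{H^j(\mathcal B)}\le C_j^{|\gamma|+1}/\sqrt{\gamma!}$.

Apply Cauchy's estimate, with radii $\sqrt{\gamma_l+1}$, to $\varphi(z)\exp(\sum_l z_l^2/2\ell_l^2)$. It gives $\varphi=\sum c_\gamma\phi_\gamma$ with $|c_\gamma|\le C^{|\gamma|+1}$, uniformly in $\theta$. Truncate at degree

$$p=\lceil\log n/\sqrt{\log\log n}\rceil.$$

The truncation has norm at most $C^p=n^{o(1)}$. Its $H^j(\mathcal B)$ error is at most $C_j^p/\sqrt{p!}$, which is smaller than every power of $1/n$.

Cauchy's estimate also gives closure under differentiation. A sample path is $\sum Z_\gamma\phi_\gamma$ with i.i.d. standard normal $Z_\gamma$, and almost surely $|Z_\gamma|\le C2^{|\gamma|}$. The growth bound follows by Cauchy–Schwarz. ∎

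## B Proofs Related to Important Quantities

### B.1 Proof of Lemma 4.1

For $t\in[0,1]$, the weights at $-1,0,1,2$ are

$$-\tfrac12t^3+t^2-\tfrac12t,\quad\tfrac32t^3-\tfrac52t^2+1,\quad-\tfrac32t^3+2t^2+\tfrac12t,\quad\tfrac12t^3-\tfrac12t^2.$$

Substitution gives $p_0=1$, $p_1=p_2=0$ and

$$p_3(t)=\tfrac16t(1-t)(1-2t),\qquad p_4(t)=-\tfrac38t^2(1-t)^2.$$

The mean of $p_4$ is $-1/80$. The means of $p_3$ and $p_5$ vanish because $u$ is even.

Taylor expansion about $x$ gives (2), and only pure derivatives survive when $|\gamma|\le5$. Finally, $I_h(h^4f_1)=h^4f_1+O(h^7)$ cancels the mean of the fourth-order term. ∎

### B.2 Proof of Lemma 4.2

The two sums in $\Lambda_xg$ are cubic interpolants of $g$ at the same point $x+h(t+\frac12)\mathbf e$. Hence

$$\Lambda_xg=h^3\big(p_3(t+\tfrac12)-p_3(t)\big)\partial_l^3g(x)+O(h^4\sup|\partial_l^4g|).$$

The coefficient is bounded away from zero, because $p_3$ is positive on $(0,\frac12)$ and negative on $(\frac12,1)$.

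For $w\in\mathcal V_h$, write $w(x+h(s-t)\mathbf e)=\sum_zc_zu(s-z)$. Both sums in $\Lambda_xw$ then equal $\sum_{z,z'}u(t+\frac12-z)u(t-z')c_{z+z'}$, so $\Lambda_xw=0$.

Since $|u|\le1$, each $x\in A$ has $|g-w|\ge\eta$ at one of eight fixed translates of $x$. So eight translates of the set in the lemma cover $A$. ∎

### B.3 Proof of Lemma 4.4

Let $\Gamma(\xi)$ be the norm of $F\mapsto\int e^{i\xi\cdot x}F\rho$ on $H^{d+3}(\Omega)$. Extension and Plancherel's theorem give

$$\Gamma(\xi)^2\le C\int|\hat\rho(\eta)|^2(1+|\xi-\eta|)^{-2d-6}\,d\eta.$$

Each $\psi_r$ is Lipschitz with mean zero, so its Fourier coefficients are summable. It therefore suffices to bound $\mathbb E\,\Gamma(\xi)$ uniformly over $\xi=2\pi q\mathbf e/h$, where $q\in\mathbb Z\setminus\{0\}$ and $\mathbf e$ is a grid axis.

Under the decay assumption, the inequality $1+|\xi|\le(1+|\eta|)(1+|\xi-\eta|)$ gives $\Gamma(\xi)\le Ch^\beta$. The box and ball exponents are the usual decay rates of products of sinc functions and of Bessel functions.

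For a random grid, $\xi$ has a Lebesgue density bounded by $Ch_0^d$. Integrating over $\xi$ gives $\mathbb E\,\Gamma(\xi)^2\le Ch_0^d\|\rho\|_{L^2}^2$. ∎

### B.4 Proof of Proposition 4.5

Rescale to $\sigma=1$. Give $x_*$ a label and condition on all $n+1$ inputs. Represent the values of $f$ and $\tilde f$ there as $AZ$ and $\tilde AZ$, with $Z$ standard Gaussian. Put

$$D=\|A-\tilde A\|_F,\qquad P=(I+AA^\top)^{-1},\qquad\tilde P=(I+\tilde A\tilde A^\top)^{-1}.$$

Let $\mu_i,v_i$ be the predictive moments with point $i$ left out. The leave-one-out identities (Rasmussen and Williams, 2006, §5.4.2) are

$$P_{ii}=(1+v_i)^{-1},\qquad\mu_i=y_i-(1+v_i)(Py)_i.$$

They also hold with tildes.

*Standard deviations.* Let $E$ and $\tilde E$ be the orthogonal projectors onto the graphs $\{(Az,z)\}$ and $\{(\tilde Az,z)\}$. A unit vector $(Az,z)$ is within $|(A-\tilde A)z|$ of the second graph. The columns of $\binom AI(I+A^\top A)^{-1/2}$ are an orthonormal basis of the first graph, so $\|(I-\tilde E)E\|_F\le D$. The ranks are equal, hence $\|E-\tilde E\|_F^2\le2D^2$.

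The upper left block of $E$ is $I-P$, so column $i$ of $E$ has norm $s_i=\sqrt{v_i/(1+v_i)}$. The map $s_i\mapsto\sqrt{v_i}$ has derivative at most $(1+M)^{3/2}$. Therefore

$$\sum_i(\sqrt{v_i}-\sqrt{\tilde v_i})^2\le2(1+M)^3D^2,\qquad\sum_i(v_i-\tilde v_i)^2\le8M(1+M)^3D^2.$$

*Means.* We have $Py\sim N(0,P)$ and

$$\tilde P-P=\tilde P\big[(A-\tilde A)A^\top+\tilde A(A-\tilde A)^\top\big]P.$$

Since $\|A^\top P^{1/2}\|\le1$ and $\|\tilde P\tilde A\|\le\frac12$, it follows that $\mathbb E\|(\tilde P-P)y\|^2\le\frac94D^2$. Also,

$$\mu_i-\tilde\mu_i=(1+\tilde v_i)((\tilde P-P)y)_i+(\tilde v_i-v_i)(Py)_i.$$

Using $P_{ii}\le1$, we obtain

$$\sum_i\mathbb E(\mu_i-\tilde\mu_i)^2\le\big(\tfrac92(1+M)^2+16M(1+M)^3\big)D^2.$$

The two bounds total at most $16(1+M)^4D^2$. Average over the inputs and divide by $n+1$. Exchangeability gives the claim. ∎

### B.5 Proof of Proposition 4.6

Write $s=s_\theta$, and let $W_s(f)$ be the Gaussian linear functional associated with $s$. The Cameron–Martin formula states that

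$$\mathbb E_\theta\Phi(f)=\mathbb E_\theta\big[\Phi(f+s)e^{-W_s(f)-\|s\|_\theta^2/2}\big].$$

Together with (3), it gives for every measurable set $A$

$$e^{\hat{\mathcal L}}\,\hat\Pi_\vartheta(f-s\in A)=e^{\mathcal L-c_n/2\sigma^2}\,\mathbb E_{\Pi_\vartheta}[1_Ae^R],$$

where $|R|\le|W_s(f)|+Cn^{-\kappa}(1+N_j(f-f_0)^2)$.

Under $\Pi_\vartheta$, the variable $W_s(f)$ is Gaussian with mean $\langle s,\mu\rangle_\theta\prec n^{-\kappa}$ and variance at most $n^{-2\kappa}$. For any Gaussian element $Z$ of a Hilbert space, diagonalizing its covariance gives

$$\mathbb Ee^{t\|Z\|^2}\le e^{2t\mathbb E\|Z\|^2}\quad\text{whenever }0\le t\,\mathbb E\|Z\|^2\le\tfrac14.$$

Lemma A.4 and Cauchy–Schwarz now give $\mathbb E_{\Pi_\vartheta}e^{|R|}=1+O_\prec(n^{-\kappa})$. This proves that $\hat\Pi_\vartheta$ is proper, and it proves claims 1 and 2.

For claim 3, put $\bar\sigma^2=\|\varepsilon\|^2/n$ and $t=\sqrt n(\sigma^2-\bar\sigma^2)$. By (5) and Lemmas A.3 and A.4, $\partial_t\mathcal L=-t/2\sigma^4+o_P(1)$. With probability tending to one, therefore,

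$$-Ct^2-1\le\mathcal L(\theta,\sigma^2)-\mathcal L(\theta,\bar\sigma^2)\le1-ct^2.\tag{6}$$

Claim 1 and the bound on $c_n$ give

$$\hat{\mathcal L}-\mathcal L=-c_n/2\bar\sigma^2+o_P(1)(1+|t|).$$

By (6), the maximizers of both functions have bounded $t$. This gives the first requirement of Definition 3.4. Also by (6), the exact posterior density of $t$ given $\theta$ is at most $Ce^{-ct^2}$. Reweighting by $e^{o_P(1)(1+|t|)}$ thus changes the posterior by $o_P(1)$ in TV. ∎

## C Proofs Related to Gaussian Process Applications

### C.1 Proof of Theorem 5.1

Choose $J$ with $h^{J-3}\le1/n$, and write $N=N_{J+d}$. Let $e$ be any function with $\sup_\Omega|e-e_0|\le Ch^6$. Uniformly in smooth $\delta$, we claim that

$$\|\delta\|_X\le CN(\delta),\qquad\|I_h\delta-\delta\|_X\le Ch^3N(\delta),\tag{7}$$

$$\langle\varepsilon,\delta\rangle_X=O_P(1)N(\delta),\qquad\langle\varepsilon,I_h\delta-\delta\rangle_X=O_P(h^3)N(\delta),\tag{8}$$

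$$\langle e,I_h\delta\rangle_X=n\int e_0\delta\rho+O_P(h^3+\sqrt nh^6)N(\delta).\tag{9}$$

Derivatives of $\delta$ up to order $J$ are bounded by $CN(\delta)/\sqrt n$ on $\Omega$ and by $CN(\delta)$ on $\mathcal B$. Thus (2) gives (7).

For (8), apply Lemma A.1 with $\zeta_i=\varepsilon_ip_\gamma(x_i/h)$ to each term of (2). The remainder contributes $O_P(nh^J)N(\delta)$.

For (9), replacing $e$ by $e_0$ and $I_h\delta$ by $\delta$ costs $C\sqrt nh^6N(\delta)$, by (7). Then apply Lemma A.1 with $\zeta_i=e_0(x_i)/h^3$. None of (7)–(9) uses the lower bound on $m$ in the theorem.

Now take $s_\theta=h^4f_1^\theta$, $e=I_h(f_0+s_\theta)-f_0$ and $\delta=g-f_0$. By Lemma 4.1, $e=e_0+O(h^6)$. Expanding the square gives

$$\tilde{\mathcal Q}(g+s_\theta)=\|\varepsilon-I_h\delta\|_X^2+\big(\|e\|_X^2-2\langle\varepsilon,e\rangle_X\big)+2\langle e,I_h\delta\rangle_X.$$

By (7) and (8), the first term is $\mathcal Q(g)+O_P(h^3)(1+N(\delta)^2)$.

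Let $c_n$ be the middle term with $f_1$ in place of $f_1^\theta$. This substitution costs $O_P(n^{-A})$ for every $A$, and $c_n=O_P(nh^6+\sqrt nh^3)$.

By (9) and Definition 4.3, the last term is $O_P(h^3+\sqrt nh^{3+\beta})N(\delta)$.

The assumption on $m$ gives $\sqrt nh^6\le\sqrt nh^{3+\beta}\le n^{-c}$. Hence Proposition 4.6 applies for some $\kappa>0$. ∎

### C.2 Proof of Theorem 5.2

If all pure third derivatives of $f_0$ vanished on $\Omega$ in some orthonormal frame, $f_0$ would be a polynomial there. By compactness of the orthogonal group, every frame therefore has an axis $l$ and a ball of fixed radius in $\Omega$ on which $|\partial_l^3f_0|\ge c$. Lemma 4.2 gives

$$\mathbb P\big(|f_0(x_1)-w(x_1)|\ge ch^3\big)\ge c\quad\text{for all }w\in\mathcal V_h.$$

Take $\pi$ from Lemma A.3 with rank at most $n^{1/4}$, and put $\mathcal W=I_h(\operatorname{range}\pi)$. The sets $\{|f_0-w|\ge ch^3\}$ with $w\in\mathcal W$ have VC dimension $O(n^{1/4})$. Their empirical frequencies thus converge uniformly to their probabilities. With probability tending to one,

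$$D^2:=\min_{w\in\mathcal W}\|f_0-w\|_X^2\ge cnh^6\gg\sqrt n.$$

The space $\mathcal W$ is independent of the noise, so orthogonal projection gives

$$\min_{w\in\mathcal W}\|y-w\|_X^2=\|\varepsilon\|^2+D^2+O_P(n^{1/4}+D).$$

Since $\sigma^2\|\tilde g\|_\theta^2\le\|y\|^2=O_P(n)$, we have $\|I_h\tilde g-I_h\pi\tilde g\|_X=O_P(1/n)$. Hence $\|y-I_h\tilde g\|_X^2\ge\|\varepsilon\|^2+cnh^6$ for all $\vartheta$.

In the coordinate $t$ of Appendix B.5, (5) becomes

$$\partial_t\tilde{\mathcal L}\ge(t_n-t)/2\sigma^4,\qquad t_n=c\sqrt nh^6\to\infty.$$

Every SKI maximizer therefore has $t\ge t_n$. The slope is at least $ct_n$ on $\{t\le t_n/2\}$, so the SKI posterior mass of $\{t\le t_n/4\}$ tends to zero. By (6), the exact maximizers have bounded $t$ and the exact posterior of $t$ is tight. ∎

### C.3 Proof of Theorem 5.3

Put $T=\sqrt nh^4\ge n^c$. The main step is to show that, with probability tending to one, $\|\tilde g\|_\theta^2>T$ for all $\vartheta$.

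*The boundary functional.* The mean-zero periodic antiderivative of $\psi_3$ equals $\frac1{12}t^2(1-t)^2-\frac1{360}$ on $[0,1]$. Integrate by parts twice in the terms of $e_0$ with $r=3$, and once in the others. This gives

$$\int e_0\varphi=h^4\tau(\varphi)+O(h^5\|\varphi\|_{C^2(\Omega)}),\qquad\tau(\varphi)=-\frac1{360}\int_{\partial\Omega}\varphi\,\partial_{\mathbf n}^3f_0,$$

where $\mathbf n$ is the outward normal. By assumption, $\tau$ is a nonzero signed measure.

*The normal equations.* Suppose $\|\tilde g\|_\theta^2\le T$ for some $\vartheta$. Put

$$\delta=\tilde g-f_0^\theta-h^4f_1^\theta,\qquad Z=\sqrt n\|\delta\|_{L^2(\Omega)}.$$

Then $\|\delta\|_\theta\le2\sqrt T$, and Lemma A.2 gives $N(\delta)\prec Z+\sqrt T$. For each $\varphi\in\mathcal H_\theta$, optimality of $\tilde g$ gives

$$\langle\varepsilon-e-I_h\delta,I_h\varphi\rangle_X=\sigma^2\langle\tilde g,\varphi\rangle_\theta,$$

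where $e=I_h(f_0^\theta+h^4f_1^\theta)-f_0=e_0+O(h^6)$. By (7), Lemma A.1 and $h^3\ge n^{-1/2}$,

$$\langle I_h\delta,I_h\varphi\rangle_X=n\int\delta\varphi+O_P(h^3)N(\delta)N(\varphi).$$

Using (8) and (9) for the other terms, we obtain

$$n\int\delta\varphi+\sqrt n\,T\,\tau(\varphi)\prec\big(1+hT+h^3N(\delta)\big)N(\varphi)+\sqrt T\,\|\varphi\|_\theta.\tag{10}$$

*First test function.* Choose a polynomial $\varphi_0$ with $\tau(\varphi_0)\ne0$, and take $\varphi=\varphi_0^\theta$. Dividing (10) by $\sqrt n$ gives

$$T\le CZ+O_\prec(1+hT+h^3Z).$$

Hence $Z\ge cT$ and $N(\delta)\prec Z$.

*Second test function.* Let $q(x)=\prod_lx^{(l)}(1-x^{(l)})$. Let $\delta_p$ be the truncation of $\delta$ at degree $p$ in the basis $\phi_\gamma$, as in the proof of Lemma 3.3. The difference $\delta-\delta_p$ is smaller than every power of $1/n$ in each $H^j(\mathcal B)$.

Multiplication by $x^{(l)}$ sends $\phi_\gamma$ to $\ell_l\sqrt{\gamma_l+1}$ times the basis element with $\gamma_l$ raised by one. Thus $\varphi=q\delta_p$ lies in $\mathcal H_\theta$, with $\|\varphi\|_\theta\le Cp^d\|\delta\|_\theta\prec\sqrt T$. Also $N(\varphi)\prec Z$, and $\tau(\varphi)=0$ because $q$ vanishes on the boundary. Now (10) gives

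$$n\int q\delta^2\prec\eta^2Z^2,\qquad\eta^2=T^{-1}+h.$$

The set $\{q<\eta\}$ has volume at most $C\eta^{1/d}$, and $n\sup_\Omega\delta^2\le CN(\delta)^2\prec Z^2$. Splitting $n\int\delta^2$ over this set and its complement yields

$$Z^2\prec(\eta^{1/d}+\eta)Z^2.$$

This is impossible, since $Z>0$ and $\eta\le n^{-c}$. All the bounds used are uniform in $\vartheta$, so the main step is proved.

*Conclusion.* By (5) and Lemmas A.3 and A.4, we have $a\,\partial_a\tilde{\mathcal L}\ge T/4$ and $a\,\partial_a\mathcal L\prec1$. The SKI posterior therefore concentrates on $a\ge a_+-T^{-1/2}$. Given the other parameters, the exact posterior density of $a$ has logarithmic derivative $O_\prec(1)$, so the density itself is $O_\prec(1)$. It gives that interval mass $O_\prec(T^{-1/2})$. ∎

### C.4 Proof of Theorem 5.4

Put $\Delta_h^2=\int\min\{1,|h\xi|^6\}S(\xi)\,d\xi$. It has order $h^{2\nu}$ for $\nu<3$, order $h^6\log(1/h)$ for $\nu=3$, and order $h^6$ for $\nu>3$ or the RBF kernel. Applying (2) and the boundedness of $I_h$ to plane waves gives

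$$\mathbb E(f(x)-I_hf(x))^2\le C\Delta_h^2.$$

In the Matérn case put $\omega=n^{1/(2\nu+d)}$. The value $m_*$ is the one at which $\Delta_h^2\asymp\omega^d/n=\omega^{-2\nu}$.

*Sufficiency.* In the RBF case take $\omega=c\sqrt{\log n}$. In both cases $S(\xi)\ge c/n$ for $|\xi|\le\omega$. The posterior variance has the variational form

$$v(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_\theta^2+\sigma^{-2}\|g\|_X^2}.\tag{11}$$

Take $g=\chi(\omega(\cdot-x_*))$, where $\chi$ is a real Schwartz function with $\chi(0)=1$ and Fourier support in the unit ball. The denominator has expectation at most $Cn\omega^{-d}$, so $1/v(x_*)=O_P(n\omega^{-d})$.

If $\Delta_h^2=o(\omega^d/n)$, Proposition 4.5 then gives $(\mu-\tilde\mu)/\sqrt v\to0$ and $\tilde v/v\to1$ in probability. This proves both positive statements.

*Necessity.* Now let $\chi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,q-1$. For $x_*$ at distance greater than $1/\omega$ from the boundary, estimate $f(x_*)$ by

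$$\frac1n\sum_i\omega^d\chi(\omega(x_i-x_*))\,y_i/\rho(x_i).$$

The posterior mean minimizes mean squared error. The variance and bias of this estimator therefore give

$$\mathbb E[v(x_*)\mid x_*]\le C\omega^d/n+C\int\min\{1,|\xi/\omega|^{2q}\}S(\xi)\,d\xi.$$

For Matérn kernels, take $q>\nu$ to get $v(x_*)=O_P(\omega^{-2\nu})$. For the RBF kernel, take $\omega=n^{\epsilon'/d}$ and $q$ large to get $v(x_*)=O_P(n^{-1+\epsilon'})$ for every $\epsilon'>0$. Under either negative hypothesis, $\sqrt{v(x_*)}$ and $|f(x_*)-\mu(x_*)|$ are thus $o_P(\Delta_h)$.

Applying Lemma 4.2 to plane waves gives, for admissible $x$,

$$\operatorname{Var}(\Lambda_xf)\ge ch^6\int_{|\xi|\le c/h}(\xi^{(l)})^6S(\xi)\,d\xi\ge c\Delta_h^2.$$

The admissible points with $|\Lambda_xf|\ge8c\Delta_h$ therefore have expected volume at least $c$. Since $\tilde\mu\in\mathcal V_h$ and $x_*$ is independent, the second part of Lemma 4.2 gives

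$$\mathbb P\big(|f(x_*)-\tilde\mu(x_*)|\ge c\Delta_h\big)\ge c.$$

So on events of probability bounded below, $|\mu-\tilde\mu|/\sqrt v\to\infty$. On those events the TV distance tends to one, whatever $\tilde v$ is. ∎

### C.5 Proof of Corollary 5.5

By Proposition 4.6, it suffices to study $\mathcal F_h(f+s_\theta)(x)$ under $\Pi_\vartheta$. The filter has bounded weights and agrees with $1-\frac{h^4}{80}\sum_l\partial_l^4$ on polynomials of degree five. Taylor expansion, as in (7), gives

$$\mathcal F_h(f_0+s_\theta)(x)=f_0(x)+O(h^6),\qquad|\mathcal F_h\delta(x)-\delta(x)|\le Ch^3n^{-1/2}N(\delta).$$

Take $\delta=f-f_0$. By Lemma A.4 and $\sqrt nh^6\to0$, the variable $\mathcal F_h(f+s_\theta)(x)$ differs from $f(x)$ by $o_P(n^{-1/2})$ in $L^2(\Pi_\vartheta)$. Taking $g=k(\cdot,x)$ in (11) gives $v(x)\ge c/n$. Both variables are Gaussian, so their laws merge in TV. ∎

### C.6 Proof of Theorem 5.6

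In one coordinate, $\mathbb P(\operatorname{round}(t+V)=z)=\mathsf B_L(z-t)$. The Fourier transform of $\mathsf B_L$ has zeros of order $L$ at the nonzero multiples of $2\pi$. Poisson summation therefore gives Schoenberg's identity

$$\sum_z\mathsf B_L(z-t)P(z)=(\mathsf B_L*P)(t)\quad\text{for }\deg P<L.$$

Define $\mathcal J_iF=\sum_z\lambda_zF(z_i+hz)$. By (4), $\mathcal J_i1=1$, and $\mathbb E[\mathcal J_iP\mid x_i,y_i]=P(x_i)$ for polynomials of total degree below $L$. Taylor expansion gives

$$\mathcal J_iF-F(x_i)=\sum_{0<|\gamma|<J}h^{|\gamma|}\zeta_{i\gamma}\,\partial^\gamma F(x_i)+O(h^J\|F\|_{C^J(\mathcal B)}).$$

The variables $\zeta_{i\gamma}$ are bounded, and they are conditionally centered when $|\gamma|<L$. Choose $J>L$ with $nh^J\le h$, and put $N=N_{J+d}$.

For $w_i=1$ or $w_i=y_i$, let $D_w(F)=\sum_iw_i(\mathcal J_iF-F(x_i))$. Apply Lemma A.1 to the terms with $|\gamma|<L$, and bound the others in absolute value. Uniformly in $F$,

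$$D_w(F)=O_P(\eta)N(F),\qquad\eta=h+\sqrt nh^L\le n^{-c}.$$

By construction, $\hat{\mathcal Q}(g)=\sum_i\mathcal J_i[(y_i-g)^2]$. With $g=f_0+\delta$, it follows that

$$\hat{\mathcal Q}(g)-\mathcal Q(g)=c_n+D_1(2f_0\delta+\delta^2)-2D_y(\delta),$$

where $c_n=D_1(f_0^2)-2D_y(f_0)=O_P(\eta\sqrt n)$.

The algebra property gives $N(f_0\delta)\le CN(\delta)$ and $N(\delta^2)\le CN(\delta)^2$. Thus Proposition 4.6 applies with $s_\theta=0$. The posteriors of $\vartheta$ merge in TV, and the conditional posteriors of $f$ merge uniformly in $\vartheta$. Hence the joint posteriors merge. ∎
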